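# A Short Convergence Proof for Regularized Bundle Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many learning problems ask for the minimum of a quadratically regularized, non-smooth risk. Do and Artières (2012) showed that a limited memory bundle method reaches accuracy $\varepsilon$ in $O(1/\lambda\varepsilon)$ iterations when the risk is convex and $G$-Lipschitz, where $\lambda$ is the regularization parameter. We give a short proof of their theorem, constants included. The aggregated cutting plane and the newest cutting plane bound one and the same quantity, and it follows in one line that the reciprocal of the gap grows by at least $\lambda/8G^2$ per iteration. No dual line search, averaging weights or separate initial phase is needed. The resulting bound is slightly stronger than the original: at every iteration $t\ge2$ the gap is at most $8G^2/(\lambda(t+2))$, whatever the starting point. The argument also gives the rate of the non-convex version of the method.

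**Keywords:** optimization, non-smooth, cutting plane, bundle method, regularized risk, convergence rate

## 1. Introduction

Training a model usually means balancing its fit to the data against the size of its parameters. This leads to the problem

$$\min_{w\in\mathbb R^D} f(w),\qquad f(w)=\frac\lambda2\|w\|^2+R(w),\tag{1}$$

where $\lambda>0$ and the risk $R$ need not be smooth. Regularized bundle methods (Teo et al., 2007; Smola et al., 2008) replace $R$ by a maximum of cutting planes. They stop when the *gap*, the best observed value of $f$ minus the minimum of the approximation, is small. Do and Artières (2012) bounded the memory of these methods with the aggregation technique of Kiwiel (1983). Their main result, their Theorem 1, says that for a convex $G$-Lipschitz risk the gap falls below $\varepsilon$ once the iteration number reaches

$$T_0+\frac{8G^2}{\lambda\varepsilon}-2,\qquad T_0=2\log_2\frac{\lambda\|w_1+a_1/\lambda\|}{G}-2.\tag{2}$$

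Here $w_1$ is the starting point and $a_1$ is the subgradient of $R$ computed there.

Three strategies have been used for rates of this kind. The first solves a line search problem in the dual. In the proof of Do and Artières, which follows Teo et al. (2007), this produces a recurrence with two branches. The recurrence is then handled with a monotonicity lemma, a halving phase and a differential equation. Related recurrences govern the null steps of proximal bundle methods (Kiwiel, 2000; Díaz and Grimmer, 2023).

The second strategy averages the old and new planes with prescribed weights, as in the analysis of the Frank–Wolfe method (Jaggi, 2013; Bach, 2015). Liang (2024, Proposition 2.3) gives a compact primal version.

The third strategy, which is closest to ours, tracks the distance $d_t$ between consecutive iterates (Liang and Monteiro, 2021). For the full memory method and a slightly smaller gap $\delta_t$, Liang and Chen (2024, Lemmas 3.1 and 3.2) prove, in our notation,

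$$\delta_t+\frac\lambda2d_t^2\le\delta_{t-1},\qquad \delta_t\le 2Gd_t.\tag{3}$$

They eliminate $d_t$ and solve the resulting implicit recurrence with an extra logarithmic factor. Liao and Zheng (2026) allow aggregation and remove that factor, working with the error of the lower bound.

Our proof keeps the first inequality of Equation 3 and changes the second. The newest cutting plane supplies the same term $\frac\lambda2d_t^2$ as the aggregated one, so *both inequalities hold with the same left-hand side*. On taking reciprocals the step length cancels, and only a telescoping sum remains. This observation is our contribution. Taking reciprocals is itself a classical device (Nesterov, 2004, Section 2.1.5), and the fact that one step erases the influence of the starting point is familiar from the Frank–Wolfe method.

Section 2 gives the background and Section 3 describes the algorithms. Section 4 contains the proofs, first for convex and then for non-convex risks. Section 5 gives two examples and compares the argument with earlier ones. The main theorem needs only Sections 2, 3.1 and 4.1, and uses no result from the works cited above.

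## 2. Background on Cutting Planes and Aggregation

### 2.1 Cutting Planes

A *plane* is an affine function $c(w)=\langle a,w\rangle+b$, and $a$ is its slope. A *cutting plane* of $R$ at $v$ is a plane with $c(v)=R(v)$ and $a\in\partial R(v)$. For non-convex $R$, the symbol $\partial R$ denotes the Clarke subdifferential.

Each plane defines a quadratic $q_c(w)=\frac\lambda2\|w\|^2+c(w)$, whose expansion around any point $v$ is

$$q_c(w)=q_c(v)+\langle\lambda v+a,\,w-v\rangle+\frac\lambda2\|w-v\|^2.\tag{4}$$

### 2.2 The Aggregated Plane

A *bundle* is a finite family of planes $c_j=\langle a_j,\cdot\rangle+b_j$. Its approximation function is $g=\max_j q_{c_j}$. To minimize $g$, bundle methods compute a probability vector $\alpha$ maximizing

$$-\frac1{2\lambda}\Big\|\sum_j\alpha_ja_j\Big\|^2+\sum_j\alpha_jb_j .$$

They then form the *aggregated plane* $\tilde c=\sum_j\alpha_jc_j$, with slope $\tilde a$, and the point $\tilde w=-\tilde a/\lambda$.

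The partial derivative of the displayed expression in $\alpha_j$ is $c_j(\tilde w)$. At a maximizer, therefore, only the planes that are highest at $\tilde w$ carry weight. Hence

$$\lambda\tilde w+\tilde a=0,\qquad q_{\tilde c}(\tilde w)=g(\tilde w).\tag{5}$$

Since $\tilde w$ minimizes $q_{\tilde c}$ and $q_{\tilde c}\le g$, it also minimizes $g$.

## 3. Regularized Bundle Methods with Limited Memory

Both algorithms in this section are due to Do and Artières (2012).

### 3.1 The Method for Convex Risks

Their Algorithm 3 starts from an arbitrary $w_1$ and performs the following steps for $t=1,2,\dots$

1. Compute a cutting plane $c_t$ of $R$ at $w_t$, with slope $a_t$. Update the best point $w_t^*$, which minimizes $f$ among $w_1,\dots,w_t$.
2. Form a bundle from $c_t$, the previous aggregated plane $\tilde c_{t-1}$ (if $t\ge2$), and a selection of earlier cutting planes. Call its approximation function $g_t$.
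3. As in Section 2.2, compute the aggregated plane $\tilde c_t$ and the minimizer $w_{t+1}=-\tilde a_t/\lambda$ of $g_t$.
4. Set $\mathrm{gap}_t=f(w_t^*)-g_t(w_{t+1})$. If $t\ge2$ and $\mathrm{gap}_t<\varepsilon$, return $w_t^*$.

The selection in step 2 is arbitrary and may be empty, so every memory limit and removal rule is covered. In the analysis we let the iterations continue past the stopping test.

### 3.2 The Method for Non-Convex Risks

In the non-convex regularized bundle method (NRBM, their Algorithms 4–6), each plane $c$ carries a *locality measure* $s\ge0$. At iteration $t$, every plane of the bundle is made to satisfy

$$q_c(w_t^*)\le f(w_t^*)-s.\tag{6}$$

The first iteration is as above, with $s=0$. For $t\ge2$, put $\sigma_t=\frac\lambda2\|w_t-w_{t-1}^*\|^2$. The planes are adjusted before $g_t$ is formed.

*Descent step* ($w_t^*=w_t\ne w_{t-1}^*$). Every old plane, including the aggregated one, has its locality measure increased by $\sigma_t$. It is then lowered by the least amount, possibly zero, that makes Equation 6 hold. The new plane is the cutting plane at $w_t$, with $s=0$.

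*Null step* ($w_t^*=w_{t-1}^*$). The old planes are unchanged. The new plane has $s=\sigma_t$ and is the first of the following candidates that satisfies Equation 6:

- the cutting plane at $w_t$;
- the plane with the same slope and with $q_c(w_t)=f(w_t^*)$;
- the plane with slope $-\lambda w_t^*$ and with $q_c(w_t)=f(w_t^*)$.

The third candidate always qualifies, by Equation 4 with $v=w_t^*$ and $w=w_t$.

In both kinds of step, the new plane satisfies $q_c(w_t)\ge f(w_t^*)$. Aggregation averages the locality measures with the same weights as the planes, so $\tilde c_t$ inherits Equation 6.

## 4. Convergence Analysis

Throughout, $d_t=\|w_{t+1}-w_t\|$.

### 4.1 Convex Case

#### 4.1.1 Assumptions

Let $R$ be convex and $G$-Lipschitz, with $G>0$. Its cutting planes lie below $R$ and have slopes of norm at most $G$. Convex combinations preserve both properties. Hence $g_t\le f$, which gives

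$$0\le f(w_t^*)-\min f\le\mathrm{gap}_t,\tag{7}$$

and for $t\ge2$ we have $\|\lambda w_t+a_t\|=\|a_t-\tilde a_{t-1}\|\le2G$.

#### 4.1.2 Main Results

**Lemma 1** *For every $t\ge2$,*

$$\mathrm{gap}_t+\frac\lambda2d_t^2\ \le\ \min\{\mathrm{gap}_{t-1},\ 2Gd_t\}.\tag{8}$$

**Proof** The bundle contains $\tilde c_{t-1}$ and $c_t$. Apply Equation 4 to each, with $v=w_t$ and $w=w_{t+1}$. Using Equation 5 for the first plane and $\|\lambda w_t+a_t\|\le 2G$ for the second, we get

$$\begin{aligned}
g_t(w_{t+1})&\ge g_{t-1}(w_t)+\tfrac\lambda2d_t^2,\\
g_t(w_{t+1})&\ge f(w_t)-2Gd_t+\tfrac\lambda2d_t^2.
\end{aligned}$$

Subtract each line from $f(w_t^*)$, which is at most both $f(w_{t-1}^*)$ and $f(w_t)$. ■

**Theorem 1** *Let $C=8G^2/\lambda$. For every $t\ge2$, either $\mathrm{gap}_t=0$ or*

$$\frac{C}{\mathrm{gap}_t}\ \ge\ t+\max\Big\{\frac{C}{\mathrm{gap}_1}-1,\ 2\Big\}.$$

*In particular, $f(w_t^*)-\min f\le\mathrm{gap}_t\le\dfrac{8G^2}{\lambda(t+2)}$.*

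**Proof** Suppose $\mathrm{gap}_t>0$, and let $u$ be the left-hand side of Equation 8. Then $u\le\mathrm{gap}_{t-1}$ and $0<\mathrm{gap}_t\le u\le2Gd_t$, so

$$\frac1{\mathrm{gap}_t}-\frac1{\mathrm{gap}_{t-1}}\ \ge\ \frac1{\mathrm{gap}_t}-\frac1u\ =\ \frac{\lambda d_t^2/2}{u\cdot\mathrm{gap}_t}\ \ge\ \frac{\lambda d_t^2/2}{(2Gd_t)^2}\ =\ \frac1C.\tag{9}$$

The earlier gaps are also positive, so the same holds at iterations $2,\dots,t-1$. Summing from $\mathrm{gap}_1$ gives the first term of the maximum. Summing from $\mathrm{gap}_2\le2Gd_2-\frac\lambda2d_2^2\le C/4$ gives the second. ■

This completes the convergence proof. We now check that the bound implies the one in Equation 2.

**Corollary 1** (Do and Artières, 2012, Theorem 1) *Let $\varepsilon>0$. Then $\mathrm{gap}_t<\varepsilon$ at every iteration $t\ge2$ with $t\ge T_0+8G^2/(\lambda\varepsilon)-2$.*

**Proof** We may assume $\mathrm{gap}_t>0$, and hence $\mathrm{gap}_1>0$. Put $x=C/\mathrm{gap}_1$. Equation 4 with $v=w_2$ and $w=w_1$ gives $\mathrm{gap}_1=\frac\lambda2\|w_1+a_1/\lambda\|^2$, so $\log_2x=2-T_0$. We have $\log_2x<2$ for $x<4$, and $\log_2x<x-1$ for $x\ge4$. Theorem 1 therefore gives $C/\mathrm{gap}_t>t+2-T_0\ge C/\varepsilon$. ■

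As an iteration count, Equation 2 is thus rounded up to an integer and taken to be at least 2, the first iteration at which the algorithm tests the gap. Section 5.1 shows that the rounding is necessary.

#### 4.1.3 Extension to the Line Search Variant

The proof uses only two planes of the bundle: the aggregated plane and the cutting plane at the minimizer of $g_{t-1}$. It remains valid if more cutting planes are added and more points compete for $w_t^*$. The results therefore cover the *full* line search variant of Do and Artières. Like the original analysis, they do not cover the *greedy* variant, which omits the second of these planes.

### 4.2 Non-Convex Case

#### 4.2.1 Assumptions

We now assume only that $R$ is $G$-Lipschitz. Since NRBM may create planes with slope $-\lambda w_t^*$, we replace $G$ by

$$\Gamma=\max\{G,\ \lambda\|w_2^*\|\}.$$

Note that $\lambda\|w_2\|=\|a_1\|\le G$, so $\Gamma=G$ whenever $\lambda\|w_1\|\le G$. For any starting point, $f(w_2^*)\le f(w_2)$ gives

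$$\tfrac\lambda2\big(\|w_2^*\|^2-\|w_2\|^2\big)\le R(w_2)-R(w_2^*)\le G\big(\|w_2^*\|+\|w_2\|\big).$$

Thus $\lambda\|w_2^*\|\le\lambda\|w_2\|+2G$, and $\Gamma\le3G$.

#### 4.2.2 Main Results

**Lemma 2** *The gaps of NRBM are non-negative and satisfy Equation 8 with $\Gamma$ in place of $G$.*

**Proof** Equation 6 gives $g_t(w_{t+1})\le g_t(w_t^*)\le f(w_t^*)$, so $\mathrm{gap}_t\ge0$.

A slope created at iteration $t$ is a subgradient, a convex combination of existing slopes, or $-\lambda w_t^*$ with $w_t^*\in\{w_2^*,w_3,\dots,w_t\}$. Moreover $\lambda w_{t+1}=-\tilde a_t$. By induction, all slopes and all vectors $\lambda w_t$ with $t\ge2$ have norm at most $\Gamma$. Applying Equation 4 to the new plane gives

$$g_t(w_{t+1})\ge f(w_t^*)-2\Gamma d_t+\tfrac\lambda2d_t^2,$$

which is one half of Equation 8.

For the other half, let $c$ be the plane $\tilde c_{t-1}$ after its adjustment at iteration $t$. Its slope is still $-\lambda w_t$, so $g_t(w_{t+1})\ge q_c(w_t)+\frac\lambda2d_t^2$. It suffices to show that $q_c(w_t)\ge f(w_t^*)-\mathrm{gap}_{t-1}$.

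If the plane was not lowered, then $q_c(w_t)=g_{t-1}(w_t)=f(w_{t-1}^*)-\mathrm{gap}_{t-1}$, and the claim follows.

If it was lowered, then $w_t^*=w_t$ and $q_c(w_t)=f(w_t^*)-\tilde s-\sigma_t$, where $\tilde s$ is its previous locality measure. By Equations 4 and 5, Equation 6 for $\tilde c_{t-1}$ at iteration $t-1$ reads

$$g_{t-1}(w_t)+\sigma_t\le f(w_{t-1}^*)-\tilde s.$$

Hence $\tilde s+\sigma_t\le\mathrm{gap}_{t-1}$, and the claim follows again. ■

**Theorem 2** *For every $t\ge2$, NRBM satisfies $\mathrm{gap}_t\le 8\Gamma^2/(\lambda(t+2))$, where $\Gamma\le3G$.*

**Proof** The bound on the gap in Theorem 1 was derived from Equation 8 and the non-negativity of the gaps alone. Lemma 2 supplies both. ■

This is an explicit form of Theorem 3 of Do and Artières. They defer their non-convex proofs to a technical report that we have not consulted, so we claim no novelty for the treatment of lowered planes. Without convexity Equation 7 can fail, and Theorem 2 bounds only the stopping time. It makes no assertion about stationarity.

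## 5. Examples and Discussion

### 5.1 Two Small Examples

Take $D=\lambda=G=1$ and $R(w)=|w-k|$, with $0\le k\le1$ and $w_1>k$. Then $w_2=-1$, $g_2=f$ and $\min f=k^2/2$.

For $k=1$ and $w_1=3$ we get $\mathrm{gap}_2=2$. The bound $8G^2/(\lambda(t+2))$ is therefore attained at $t=2$.

For $k=1/2$ and $w_1=3/2$ we get $\mathrm{gap}_2=15/8$. With $\varepsilon=1.85$ a third iteration is needed, while Equation 2 evaluates to about $2.97$. So that count must be rounded up.

### 5.2 Comparison with Earlier Proofs

*Dual line search.* Equation 8 replaces the two-variable dual program and Lemmas 1–3 of Do and Artières. Equation 9 replaces their halving phase and their differential equation.

*Averaging.* A streamlined Frank–Wolfe argument can be read as starting from the same two plane inequalities as Lemma 1. It bounds the minimum in Equation 8 by a convex combination and then maximizes over $d_t$, obtaining

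$$\mathrm{gap}_t\le(1-\theta)\,\mathrm{gap}_{t-1}+C\theta^2/4\qquad(0\le\theta\le1).$$

One must then choose a schedule for $\theta$ and verify the rate by induction or by a weighted sum. Equation 9 does the work of these steps with no parameter to choose.

*Step length.* Equation 3 leads to $\delta_t+\delta_t^2/C\le\delta_{t-1}$, and this recurrence alone cannot give Equation 2. If it holds with equality, then $x_t=C/\delta_t$ satisfies $x_t-x_{t-1}=1-1/(x_t+1)$. Since $x_t\le x_1+t-1$, it follows that $x_t-t\to-\infty$, whereas Equation 2 requires this difference to be bounded below. Keeping $\frac\lambda2d_t^2$ in the second inequality removes this loss, and also makes the bound independent of the starting point.

## 6. Conclusion

The rate of the limited memory regularized bundle method follows from expanding two quadratics around the current iterate and evaluating them at the next one. Their second-order terms coincide, so the reciprocal of the gap gains a fixed amount at each iteration. This proves the theorem of Do and Artières with its constants, and the same inequality bounds the stopping time of their non-convex method.
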